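# Point-Mass Splitting for the Data-Dependent Privacy Analysis of Teacher Ensembles

Claude

*Autonomous unpublished manuscript*

## Abstract

A differentially private mechanism that almost always gives the same answer on a dataset incurs little privacy loss on that dataset. The main theorem of Papernot et al. (2017) quantifies this, and it underlies their analysis of *Private Aggregation of Teacher Ensembles* (PATE).

We give a proof of that theorem consisting of two one-line inequalities. Suppose the likely outcome has probability at least $1-q$. We separate from the output distribution a point mass of weight exactly $1-q$, and leave any surplus with the other outcomes. Bounding the likelihood ratio on this remainder gives the result.

Earlier proofs establish the bound at the true failure probability and then need a monotonicity argument to replace that probability by $q$. Our proof has no such stage, and it does not need the hypothesis that this stage required. The same split simplifies the later Rényi version of the theorem and yields the optimal form of the original bound.

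## 1 Introduction

When a model is trained on sensitive records, each use of those records must be charged to a privacy budget. In PATE (Papernot et al., 2017), the records are used only through noisy votes among "teacher" models. Charging every vote its worst-case cost is wasteful, because the teachers usually agree and the result is then nearly deterministic.

Theorem 3 of that paper justifies a smaller charge. It bounds the moments of the privacy loss in terms of any upper bound $q$ on the probability $q'$ of missing a designated outcome. Allowing an upper bound matters, since in applications $q$ comes from a union bound.

The published proof has two stages. It first derives the inequality with $q'$ in place of $q$. It then shows that the resulting expression increases with $q'$, by introducing a function of two variables and differentiating in each. The generalization to Rényi differential privacy by Papernot et al. (2018) follows the same plan, with a more involved second stage.

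The second stage is needed only because *all* of the likely outcome's probability was set apart. If we set apart just $1-q$ of it, then $q'$ never enters the calculation. This paper makes the following contributions:

- We prove the theorem of Papernot et al. (2017) in full, under a weaker restriction on $q$. The proof uses no calculus, convexity, auxiliary functions, or cited results (Theorem 1, Appendix A).
- We obtain the bound of Papernot et al. (2018) from the same split and Hölder's inequality, without its monotonicity condition (Theorem 2).
- We use the split to find the best possible bound under the original hypotheses (Theorem 3).

The first item is our main result, and its proof is independent of the other two.

## 2 Splitting off a point mass

This section recalls where likely outcomes come from and describes the decomposition used in all our proofs.

**Noisy voting:** PATE trains its teachers on disjoint parts of the data. To label an input, it counts the votes for each class, adds independent Laplace noise of scale $1/\gamma$ to each count, and reports the winner. This mechanism is $(2\gamma,0)$-differentially private, which explains the parametrization below. If one class $o^*$ has a wide lead, a tail estimate gives a small $q$ such that $o^*$ wins with probability at least $1-q$. The theorems below concern arbitrary mechanisms and do not depend on how $q$ is found.

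**The split:** Let $P$ be a probability distribution with $P(o^*)\ge 1-q$, and let $\delta_{o^*}$ be the unit mass at $o^*$. Define the *remainder*

$$
\nu = P-(1-q)\,\delta_{o^*}.
$$

Then $0\le\nu\le P$, and $\nu$ has total mass exactly $q$. For every function $h\geq 0$,

$$
\mathbb E_P[h]=(1-q)\,h(o^*)+\int h\,d\nu. \tag{1}
$$

The remainder may still put mass on $o^*$. This is harmless, because the privacy guarantee holds at $o^*$ just as it does at other outcomes.

## 3 Privacy analysis with the split

We first fix notation, then state the main theorem and two further consequences of (1).

### 3.1 Preliminaries on differential privacy and moments

**Definition 1** (Dwork et al., 2006)**.** A mechanism $\mathcal M$ is $(\varepsilon,0)$-differentially private if $\Pr[\mathcal M(d)\in S]\le e^{\varepsilon}\Pr[\mathcal M(d')\in S]$ for all events $S$ and all neighboring databases $d,d'$, in either order.

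Fix an auxiliary input $\mathsf{aux}$ and neighbors $d,d'$. Hypotheses on $\mathcal M$ always refer to $\mathcal M(\mathsf{aux},\cdot)$. Let $P$ and $Q$ be the output distributions on $d$ and $d'$. On their common support, write

$$
X(o)=\frac{Q(o)}{P(o)}.
$$

For outputs that are not discrete, $X$ is the density $dQ/dP$.

**Definition 2** (Abadi et al., 2016)**.** The log-moment of order $l$ of the privacy loss is

$$
\alpha(l;\mathsf{aux},d,d')=\log\mathbb E_P[X^{-l}].
$$

If $\mathcal M$ is $(2\gamma,0)$-differentially private, then $P$ and $Q$ have the same null sets. After discarding a null set, we have

$$
\mathbb E_P[X]=1,\qquad e^{-2\gamma}\le X\le e^{2\gamma}. \tag{2}
$$

### 3.2 The data-dependent bound

The main theorem is the following. Its proof is in Appendix A.

**Theorem 1.** *Let $l,\gamma\ge0$. Suppose that $\mathcal M$ is $(2\gamma,0)$-differentially private and that some outcome $o^*$ satisfies $\Pr[\mathcal M(d)\ne o^*]\le q<e^{-2\gamma}$. Then, for every neighbor $d'$ of $d$,*

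$$
\alpha(l;\mathsf{aux},d,d')\le\log\left((1-q)\Big(\frac{1-q}{1-e^{2\gamma}q}\Big)^{l}+q\,e^{2\gamma l}\right). \tag{3}
$$

Theorem 3 of Papernot et al. (2017) asserts (3) for

$$
q<\frac{e^{2\gamma}-1}{e^{4\gamma}-1}=\frac1{e^{2\gamma}+1}.
$$

This threshold is below $e^{-2\gamma}$, so Theorem 1 contains their statement.

The proof applies (1) twice. With $h=X$, it shows that $X(o^*)$ cannot be much less than $1$. With $h=X^{-l}$, it turns that fact into (3).

### 3.3 Two further consequences

The results of this subsection are proved in Appendix B.

For $\mu>1$, a mechanism is *$(\mu,\varepsilon)$-Rényi differentially private* (Mironov, 2017) if, for all neighbors in either order, $P\ll Q$ and $\mathbb E_Q[(dP/dQ)^\mu]\le e^{(\mu-1)\varepsilon}$. Under this weaker guarantee, only the estimates on the remainder change.

**Theorem 2.** *Suppose that $\mathcal M$ is both $(\mu_1,\varepsilon_1)$- and $(\mu_2,\varepsilon_2)$-Rényi differentially private. Let $0\le l\le\mu_1-1$ and $0<q<e^{-\varepsilon_2}$. If $\Pr[\mathcal M(d)\ne o^*]\le q$, then, for every neighbor $d'$ of $d$,*

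$$
\alpha(l;\mathsf{aux},d,d')\le\log\left((1-q)\Big(\frac{1-q}{1-(qe^{\varepsilon_2})^{1-1/\mu_2}}\Big)^{l}+q^{1-l/(\mu_1-1)}e^{l\varepsilon_1}\right). \tag{4}
$$

This is the bound of Papernot et al. (2018, Theorem 6) at Rényi order $l+1$. Our condition $q<e^{-\varepsilon_2}$ says only that the denominator in (4) is positive. Their theorem assumes

$$
q\le e^{(\mu_2-1)\varepsilon_2}\Big(\frac{\mu_1}{\mu_1-1}\cdot\frac{\mu_2}{\mu_2-1}\Big)^{-\mu_2},
$$

which we do not need.

The split also shows where (3) loses something. Its proof treats $X$ on the remainder once as $e^{2\gamma}$ and once as $e^{-2\gamma}$. Using the same value both times gives the exact worst case.

**Theorem 3.** *Under the hypotheses of Theorem 1, define*

$$
F(t)=(1-q)\Big(\frac{1-q}{1-qt}\Big)^l+q\,t^{-l}.
$$

*Then*

$$
\alpha(l;\mathsf{aux},d,d')\le\log\max\{F(e^{-2\gamma}),F(e^{2\gamma})\}. \tag{5}
$$

*Whenever $q\le1/(e^{2\gamma}+1)$, some mechanism with two outcomes satisfies the hypotheses and attains equality.*

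## 4 Evaluation

We compare our argument with the original one, first in the steps required and then in the bounds obtained. Write $K=e^{2\gamma}$, and assume $\gamma>0$.

**Steps removed:** The original proof shows that $e^\alpha\le g(q',q')$, where

$$
g(z,w)=(1-z)\,r(w)^l+zK^l,\qquad r(w)=\frac{1-w}{1-Kw}.
$$

It then passes to $g(q,q)$ by checking that $g$ increases in each argument. This rests on two facts: $r$ is increasing, and $r\le K$ on the relevant interval. The second fact is the source of the threshold $1/(K+1)$. One can verify both by algebra instead of differentiation, but that route still needs both.

Our whole proof is about as long as the first stage alone, and it uses neither fact. Indeed, it applies unchanged when $1/(K+1)<q<1/K$, where $r(q)\le K$ is false. The extra range brings no privacy benefit, since there (3) is no better than the trivial bound $2\gamma l$. It does confirm that the comparison of $r$ with $K$ is not being used implicitly.

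**Size of the bounds:** The expression inside the logarithm in (3) is the first term of $F(K)$ plus the second term of $F(1/K)$. Hence (5) is strictly smaller than (3) when $q,l>0$. As $q\to0$, the two bounds are, up to $O(q^2)$,

$$
q\,\big(l(K-1)+K^l-1\big)\quad\text{for (3)},\qquad
q\max_{t\in\{1/K,\,K\}}\big(l(t-1)+t^{-l}-1\big)\quad\text{for (5)}.
$$

At $\gamma=0.05$ and $l=8$, values used by Papernot et al. (2017), these are about $2.07q$ and $0.46q$. These figures concern a single query. We have not recomputed the privacy budgets of their experiments.

## 5 Discussion and related work

The closest work is that of Papernot et al. (2017). Inequality (3) is theirs. So is the plan of using one direction of differential privacy to control the likely outcome and the other direction to control the rest. Papernot et al. (2018) found inequality (4) and the use of higher Rényi moments in place of pointwise bounds. Our change to both arguments is the choice of where to split the distribution. Zhu et al. (2020) give a related bound for Gaussian voting in terms of the vote margin, which has a different form from (3).

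Subtracting a guaranteed component from a distribution is a classical device, familiar from Doeblin's minorization condition and the splitting technique of Nummelin (1978). In differential privacy, mixture decompositions underlie analyses of subsampling (Balle et al., 2018) and shuffling (Balle et al., 2019; Feldman et al., 2021). Those analyses extract a component shared by several distributions, whereas we split only $P$. Each of the two inequalities in Appendix A can also be read as Markov's inequality, applied to $e^{2\gamma}-X$ or to $e^{2\gamma l}-X^{-l}$. We claim no novelty for these tools. To our knowledge, they have not previously been used to remove the monotonicity stage from the analysis of PATE.

Binette (2018) obtains optimal divergence inequalities for bounded likelihood ratios by comparing a convex function with its values at the endpoints of an interval. The proof of Theorem 3 ends with the same standard idea. His additional constraint is on total variation distance, while ours is on the mass of one outcome.

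## 6 Conclusions

The data-dependent moment bound of PATE follows from taking two expectations, once the output distribution is written as a point mass of weight $1-q$ plus a remainder of weight $q$. The true failure probability plays no role, so no monotonicity argument is needed. The same decomposition handles Rényi guarantees and identifies the worst case among all purely differentially private mechanisms with a likely outcome. Particular mechanisms, including the Laplace vote, may admit smaller bounds.

## A Proof of the main theorem

In both appendices, $\alpha$ abbreviates $\alpha(l;\mathsf{aux},d,d')$.

**Theorem 1 (restated).** *Let $l,\gamma\ge0$. If $\mathcal M$ is $(2\gamma,0)$-differentially private and $\Pr[\mathcal M(d)\ne o^*]\le q<e^{-2\gamma}$, then, for every neighbor $d'$ of $d$,*

$$
e^{\alpha}\le(1-q)\Big(\frac{1-q}{1-e^{2\gamma}q}\Big)^{l}+q\,e^{2\gamma l}.
$$

*Proof.* Since $P(o^*)\ge1-q$, the distribution $P$ is a point mass of weight $1-q$ at $o^*$ plus a nonnegative measure of total mass $q$. By differential privacy, $X=dQ/dP$ satisfies $X\le e^{2\gamma}$ and $X^{-l}\le e^{2\gamma l}$. Therefore

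$$
\begin{aligned}
1&=\mathbb E_P[X]&&\le\ (1-q)\,X(o^*)+q\,e^{2\gamma},\\
e^{\alpha}&=\mathbb E_P[X^{-l}]&&\le\ (1-q)\,X(o^*)^{-l}+q\,e^{2\gamma l}.
\end{aligned}
$$

The first line gives $X(o^*)\ge(1-e^{2\gamma}q)/(1-q)>0$. Substituting this into the second line proves the theorem. ∎

## B Appendix: Proofs of the further consequences

Let $\nu$ be the remainder from Section 2. Taking $h=X$ and $h=X^{-l}$ in (1) gives the identities

$$
X(o^*)=\frac{1-\int X\,d\nu}{1-q},\qquad
e^\alpha=(1-q)\,X(o^*)^{-l}+\int X^{-l}\,d\nu. \tag{6}
$$

These require only that $q<1$ and that $P$ and $Q$ have the same null sets. Both conditions hold in Theorems 2 and 3.

### B.1 The Rényi bound

*Proof of Theorem 2.* Applying one privacy guarantee in each direction gives

$$
\mathbb E_P[X^{-(\mu_1-1)}]\le e^{(\mu_1-1)\varepsilon_1},\qquad
\mathbb E_P[X^{\mu_2}]\le e^{(\mu_2-1)\varepsilon_2}.
$$

The measure $\nu$ has mass $q$ and satisfies $\nu\le P$. For $h>0$ and $0\le\theta\le1$, Hölder's inequality therefore yields

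$$
\int h^\theta\,d\nu\le q^{1-\theta}\Big(\int h\,d\nu\Big)^\theta\le q^{1-\theta}\,(\mathbb E_P[h])^\theta.
$$

Use this first with $h=X^{\mu_2}$ and $\theta=1/\mu_2$, and then with $h=X^{-(\mu_1-1)}$ and $\theta=l/(\mu_1-1)$. We obtain

$$
\int X\,d\nu\le(qe^{\varepsilon_2})^{1-1/\mu_2}<1,\qquad
\int X^{-l}\,d\nu\le q^{1-l/(\mu_1-1)}e^{l\varepsilon_1}.
$$

Substituting these bounds into (6) gives (4). ∎

### B.2 The optimal bound

*Proof of Theorem 3.* Write $K=e^{2\gamma}$. If $q=0$ or $K=1$, then $P=Q$ and both sides of (5) vanish. Assume from now on that $q>0$ and $K>1$.

Let $R=\nu/q$, which is a probability distribution. The first identity in (6) becomes

$$
X(o^*)=\mathbb E_R\Big[\frac{1-qX}{1-q}\Big].
$$

The integrand is positive because $qX\le qK<1$. The map $u\mapsto u^{-l}$ is convex on $(0,\infty)$, so Jensen's inequality and the second identity in (6) give

$$
e^\alpha\le\mathbb E_R\left[(1-q)\Big(\frac{1-qX}{1-q}\Big)^{-l}+qX^{-l}\right]=\mathbb E_R[F(X)].
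$$

On $[1/K,K]$, each term of $F$ is a positive multiple of that same convex map composed with a positive affine function. Thus $F$ is convex on this interval and takes its maximum at an endpoint. By (2), $X$ lies in this interval, which proves (5).

For the equality claim, let $q\le1/(K+1)$ and $t\in\{1/K,K\}$. On two outcomes, the first being $o^*$, take

$$
P=(1-q,\ q),\qquad Q=(1-qt,\ qt).
$$

At the second outcome, $X=t\in[1/K,K]$. At the first,

$$
\frac1K\le\frac{1-qK}{1-q}\le X(o^*)\le\frac{1-q/K}{1-q}\le K.
$$

The leftmost inequality is equivalent to $q\le1/(K+1)$, and the rightmost to $q\le K/(K+1)$.

The mechanism that samples from $P$ on $d$, and from $Q$ on every other database, is therefore $(2\gamma,0)$-differentially private. On $d$ it misses $o^*$ with probability $q$, and it has $e^\alpha=F(t)$. Choosing the endpoint $t$ with the larger value of $F$ gives equality in (5). ∎
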